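# Entangling power of neural networks by counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement that an encoder-decoder network can create across a cut is limited by its latent width $K$ and by the degree $p$ of its decoder. Wang, Paul and Fu showed that the resulting entangling power is $\binom{K+p}{p}$, and that every function with at most this many configurations per side can be represented exactly. We give a shorter proof, in which a single formula replaces their existence argument and matrix inversion. The encoders output integers between $0$ and $p$, the decoder's coefficients are the target amplitudes, and the verification is one counting step. The same formula gives a polynomial-size decoder for $n$ Bell pairs at degree $n$ and the smallest possible latent width.

***Introduction.*** A wavefunction of two subsystems is a matrix, and its rank, the Schmidt rank, sets the cost of describing it by a matrix-product state [1,2]. Neural networks can combine information from the two subsystems nonlinearly. They can therefore describe some highly entangled states economically, although they obey entanglement bounds of their own [3–5].

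Wang, Paul and Fu [6] made this advantage quantitative. They considered networks that compress each subsystem to $K$ numbers and combine the results by a polynomial of degree at most $p$ in each side. For large enough subsystems, they proved that the greatest attainable entanglement entropy $S_{\max}$ satisfies

$$
\mathcal E_p(K)\equiv e^{S_{\max}}=\binom{K+p}{p}. \tag{1}
$$

Their proof is the only earlier one we know. Most of it is spent showing that suitable latent vectors exist, after which the decoder is obtained by inverting a matrix of monomial values.

Here we remove both steps. The exponent vectors of the monomials, whose number limits the Schmidt rank, also serve as the latent vectors that attain the limit. On these vectors, a decoder with any prescribed values can be written down directly. Injective encoders then represent an arbitrary function, and surjective encoders produce the maximal entropy.

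The interpolation formula we use is classical. It is the Lagrange formula on the principal lattice of a simplex, given in the finite-element literature by Silvester [7] and Nicolaides [8]; see also Ref. [9], Sec. 2. Our contribution is its use for this theorem and for the compact decoder at the end of the paper. The formula is proved below, and no cited result enters the proof of the theorem.

***Neural-network encoding.*** Let $X_A$ and $X_B$ be nonempty finite sets of sizes $D_A$ and $D_B$, and put $D=\max\{D_A,D_B\}$. Fix integers $p\ge1$ and $K\ge0$. A *representation of width $K$* of a function $f:X_A\times X_B\to\mathbb C$ is an identity

$$
f(x,y)=g\bigl(\phi_A(x),\phi_B(y)\bigr)\qquad\text{for all }x\in X_A,\ y\in X_B. \tag{2}
$$

The encoders $\phi_A,\phi_B$ are arbitrary maps into $\mathbb C^K$. The decoder $g(u,v)$ belongs to the class $\mathcal P_p$ of polynomials with total degree at most $p$ in $u$ and at most $p$ in $v$.

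We write $R$ for the rank of the matrix $[f(x,y)]$ and $K_{\min}$ for the least width of a representation of $f$. The *entangling power* $\mathcal E_p(K)$ is the maximum of $e^S$ over normalized states $\sum_{x,y}f(x,y)|x\rangle|y\rangle$ that have a representation of width $K$. Here $S$ is the entropy of the $R$ squared Schmidt coefficients, so $S\le\log R$.

The monomials $u^a=u_1^{a_1}\cdots u_K^{a_K}$ of degree at most $p$ are indexed by

$$
\Lambda=\{a\in\mathbb Z_{\ge0}^K:\ a_1+\dots+a_K\le p\}\subset\mathbb C^K .
$$

For every vector $u\in\mathbb C^K$ we use the abbreviation

$$
u_0=p-u_1-\dots-u_K . \tag{3}
$$

A point $a\in\Lambda$ then describes $p$ balls placed in boxes $0,\dots,K$, with $a_i$ balls in box $i$. Writing a placement as a row of $p$ balls and $K$ dividers gives

$$
|\Lambda|=\mathcal N_p(K)\equiv\binom{K+p}{p}.
$$

Throughout, $\binom zj$ denotes the polynomial $z(z-1)\cdots(z-j+1)/j!$, with $\binom z0=1$.

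***Maximally entangled example.*** Take $K=p=2$, and encode six configurations on each side by the six placements of two balls in three boxes. The product $u_iu_j$ counts the pairs of balls with one in box $i$ and one in box $j\neq i$, while $\binom{u_i}{2}$ counts the pairs inside box $i$. There is only one pair of balls. Each of these six quadratics therefore equals one on a single placement and zero on the other five. Hence

$$
g(u,v)=\frac1{\sqrt6}\left[\sum_{0\le i<j\le2}u_iu_j\,v_iv_j+\sum_{i=0}^2\binom{u_i}{2}\binom{v_i}{2}\right]
$$

represents the maximally entangled state $\delta_{xy}/\sqrt6$. The general construction uses $p$ balls in the same way.

***Polynomial decoders.*** We now state the theorem of Ref. [6]. Part (iii) also covers small subsystems, at no extra cost. Let $K_p(M)=\min\{K:\mathcal N_p(K)\ge M\}$.

**Theorem.**

(i) If $f$ has a representation of width $K$, then $R\le\mathcal N_p(K)$.

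(ii) If $D\le\mathcal N_p(K)$, then every $f$ has a representation of width $K$.

(iii) $\mathcal E_p(K)=\min\{\mathcal N_p(K),D_A,D_B\}$. In particular, Eq. (1) holds whenever $D_A,D_B\ge\mathcal N_p(K)$.

Consequently,

$$
K_p(R)\le K_{\min}\le K_p(D), \tag{4}
$$

and

$$
R\le\mathcal E_p(K_{\min}),\qquad \mathcal E_p(K_{\min}-1)\le\mathcal N_p(K_{\min}-1)<D, \tag{5}
$$

where the second statement in Eq. (5) applies when $K_{\min}\ge1$.

*Proof.* (i) Collecting powers of $u$ gives $g(u,v)=\sum_{a\in\Lambda}u^a h_a(v)$. Thus $f$ is a sum of $|\Lambda|$ matrices of rank at most one.

(ii) For any matrix $C$ indexed by $\Lambda\times\Lambda$, define

$$
\boxed{\;g_C(u,v)=\sum_{a,b\in\Lambda}C_{ab}\prod_{i=0}^{K}\binom{u_i}{a_i}\binom{v_i}{b_i}\;} \tag{6}
$$

Since $\sum_{i=0}^Ka_i=\sum_{i=0}^Kb_i=p$, this polynomial lies in $\mathcal P_p$. For $u\in\Lambda$, the product $\prod_i\binom{u_i}{a_i}$ counts the ways to take $a_i$ of the $u_i$ balls from each box $i$. Such a choice takes all $p$ balls, so there is one way if $a=u$ and none otherwise. The same holds for $v$, and therefore

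$$
g_C(u,v)=C_{uv}\qquad\text{for all }u,v\in\Lambda. \tag{7}
$$

If $D\le|\Lambda|$, let the encoders be any injections into $\Lambda$. Setting $C_{\phi_A(x),\phi_B(y)}=f(x,y)$, with all other entries zero, turns Eq. (7) into Eq. (2).

(iii) Let $M=\min\{|\Lambda|,D_A,D_B\}$. By (i), every representable state has $e^S\le R\le M$. To attain $M$, map both $X_A$ and $X_B$ *onto* the same $M$-element subset $L\subseteq\Lambda$. For $a\in L$, let $A_a\subseteq X_A$ and $B_a\subseteq X_B$ be the preimages of $a$. Set $C_{aa}=(M|A_a||B_a|)^{-1/2}$, with all other entries zero. By Eq. (7), the decoder $g_C$ produces the state

$$
\frac1{\sqrt M}\sum_{a\in L}\left(\sum_{x\in A_a}\frac{|x\rangle}{\sqrt{|A_a|}}\right)\left(\sum_{y\in B_a}\frac{|y\rangle}{\sqrt{|B_a|}}\right).
$$

On each side the bracketed vectors have unit norm and disjoint supports. This is a Schmidt decomposition with $M$ equal coefficients, so $e^S=M$.

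Finally, (ii) at width $K_p(D)$ and (i) at width $K_{\min}$ give Eq. (4). The first statement in Eq. (5) follows from (i), (iii) and $R\le\min\{D_A,D_B\}$. The second follows from (iii) and (ii), because $f$ has no representation of width $K_{\min}-1$. ∎

Part (i) is the argument of Ref. [6] and a standard monomial count (compare Ref. [10]). The saving is in part (ii), where Ref. [6] takes five steps:

1. Invoke the fact that a nonzero polynomial cannot vanish on all of $\mathbb C^K$.
2. Deduce by duality that the vectors of monomial values span $\mathbb C^{|\Lambda|}$.
3. Select latent points whose vectors are linearly independent.
4. Take a right inverse of the resulting matrix to obtain polynomials that each single out one point.
5. Sum products of these polynomials against the amplitudes.

Equation (6) keeps only the last step, and the ball count replaces the other four. Other explicit choices of latent points need more preparation. The natural lattices of Chung and Yao [11] start from hyperplanes in general position, and the prime-power points of Ben-Or and Tiwari [12] leave a Vandermonde system to solve.

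The surjective encoders in part (iii) also settle a detail. Reference [6] attains the entropy by restricting to $|\Lambda|$ configurations on each side, without specifying the amplitudes of any remaining ones. Those amplitudes cannot be set to zero. Indeed, if $R=|\Lambda|$, the expansion in (i) shows that the column space of $f$ is the span of all the functions $x\mapsto\phi_A(x)^a$. This span contains the constant function $1$, so no row of $f$ vanishes. Letting several configurations share a latent vector avoids the obstruction.

***Neural-network implementation.*** For $n\ge1$ Bell pairs, $f(x,y)=2^{-n/2}\delta_{xy}$ has $R=D=2^n$, and Eq. (4) gives $K_{\min}=K_p(2^n)$. At $p=n$, Ref. [6] evaluates this width as approximately $0.2938\,n$ for large $n$. The compact network given there has $O(n)$ units but uses the larger width $K=n$. Equation (6) yields a polynomial-size decoder at the minimal width itself.

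**Corollary.** At width $K=K_p(2^n)$, the state of $n$ Bell pairs has a decoder in $\mathcal P_p$ that is computed exactly by a network with activation $z\mapsto z^2$, $O(Kp^2)$ units and depth $O(\log(K+p))$. For $p=n$, the network has $O(n^3)$ units and depth $O(\log n)$.

*Proof.* Use the same injection into $\Lambda$ on both sides, and let $C$ be $2^{-n/2}$ times the identity matrix on all of $\Lambda$. By Eq. (7), $g_C$ represents the state. The sum in Eq. (6) now runs over $a_0+\dots+a_K=p$, so

$$
g_C(u,v)=2^{-n/2}\,[t^p]\prod_{i=0}^K F_i(t),\qquad F_i(t)=\sum_{j=0}^p\binom{u_i}{j}\binom{v_i}{j}t^j, \tag{8}
$$

where $[t^p]$ extracts the coefficient of $t^p$.

Each of the $(K+1)(p+1)$ coefficients of the $F_i$ is a product of at most $2p$ affine functions of $(u,v)$. Binary trees compute all of them with $O(Kp^2)$ multiplications in $O(\log 2p)$ rounds. Next, multiply the $F_i$ in a binary tree, discarding powers above $t^p$. This takes $O(K)$ polynomial products, each using $O(p^2)$ multiplications, in $O(\log(K+1))$ rounds. Padding the trees with factors equal to $1$ changes only the constants.

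As in Ref. [6], each multiplication costs two units through $zw=[(z+w)^2-(z-w)^2]/4$, and additions are absorbed into the linear layers. For $p=n$, the inequality $\binom{2n}{n}\ge2^n$ gives $K\le n$. ∎

This count concerns the decoder alone. The encoders remain unrestricted, as in the theorem.

In conclusion, one set accounts for both directions of the theorem. Viewed as exponents, the points of $\Lambda$ bound the Schmidt rank. Viewed as latent vectors, they carry an arbitrary table of amplitudes, which Eq. (6) reads out.

**References**

[1] G. Vidal, Phys. Rev. Lett. **91**, 147902 (2003).

[2] U. Schollwöck, Ann. Phys. **326**, 96 (2011).

[3] D.-L. Deng, X. Li, and S. Das Sarma, Phys. Rev. X **7**, 021021 (2017).

[4] Y. Levine, O. Sharir, N. Cohen, and A. Shashua, Phys. Rev. Lett. **122**, 065301 (2019).

[5] N. Paul, Phys. Rev. Lett. **136**, 120403 (2026).

[6] T. Wang, N. Paul, and L. Fu, *Entangling power of neural networks*, arXiv:2608.05293 (2026).

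[7] P. Silvester, *High-order polynomial triangular finite elements for potential problems*, Int. J. Eng. Sci. **7**, 849 (1969).

[8] R. A. Nicolaides, *On a class of finite elements generated by Lagrange interpolation*, SIAM J. Numer. Anal. **9**, 435 (1972).

[9] N. Baidakova, *The upper bound for the Lebesgue constant for Lagrange interpolation in equally spaced points of the triangle*, arXiv:2209.10142 (2022).

[10] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput. **18**, 3 (2009).

[11] K. C. Chung and T. H. Yao, *On lattices admitting unique Lagrange interpolations*, SIAM J. Numer. Anal. **14**, 735 (1977).

[12] M. Ben-Or and P. Tiwari, *A deterministic algorithm for sparse multivariate polynomial interpolation*, in Proc. 20th ACM Symposium on Theory of Computing (1988), p. 301.
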